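\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\hat{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Range and Speed of the Central Limit Theorem for Adaptive Multilevel Splitting Estimators in an Idealized Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting algorithm estimates a small probability $p$ with $n$ replicas, $k$ of which are resampled at each iteration. In the idealized setting, Br\'ehier, Gouden\`ege and Tudela proved that the estimator is asymptotically normal when $n\to+\infty$ with $k$ and $p$ fixed.

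We leave all three parameters free. The Kolmogorov distance between the law of the estimator and the set of Gaussian laws is, up to universal constants, $\min(1,\sigma+\frac1{n\sigma})$, where $\sigma(n,k,p)$ is an explicit relative error. This gives a necessary and sufficient condition for asymptotic normality. For $p\le 1/8$ we find the exact leading term of the error in the Central Limit Theorem, uniformly in $n$, $k$ and $p$. We also prove uniform Edgeworth and Cram\'er expansions, and we justify confidence intervals which remain valid when the estimator is not approximately Gaussian.
\end{abstract}

\noindent\textbf{\textit{Subject Classifications:}} 65C05; 65C35; 60F05; 60F10

\section{Introduction}

In molecular dynamics, reliability analysis or particle transport, the quantity of interest is often a tail probability $p=\PP(X>a)$ which is too small for direct simulation. Splitting methods, which go back to \cite{KH}, reach the threshold $a$ through intermediate levels. In their adaptive versions the levels are order statistics of the current sample. Such methods are known as Adaptive Multilevel Splitting (AMS) \cite{CG07}, subset simulation \cite{AB} and nested sampling \cite{Sk}.

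We study the algorithm of \cite{BLR}. It evolves $n$ replicas, and at each iteration the $k$ lowest ones are replaced with independent draws of $X$ conditioned to exceed the current level. The setting is called idealized because these draws are exact. The resulting estimator $\ph=\ph^{n,k}$ is unbiased \cite{BLR}. When the law of $X$ has no atoms, Br\'ehier, Gouden\`ege and Tudela \cite{BGT} proved that
\begin{equation}\label{eq:BGT}
\sqrt n\,(\ph-p)\to\mathcal N\bigl(0,-p^2\log p\bigr)\qquad\text{when } n\to+\infty,\ \text{ for fixed $k$ and $p$}.
\end{equation}
They leave open the speed of this convergence, and its dependence on $k$ and $p$.

Several other regimes have been treated. For $k=1$ the number of iterations has a Poisson law \cite{GHM}. Central Limit Theorems for $k$ proportional to $n$ are given in \cite{CG07,CDFG}. Br\'ehier \cite{B} proves a large deviations principle for fixed $k$ and $p$. He also shows that $\ph/p$ has a log-normal limit if $k=1$ and $-\log p$ is proportional to $n$. Outside the idealized setting, asymptotic normality is known for Markov chain moves with $k$ proportional to $n$ \cite{CG16}, and for Markov processes with either $k=1$ \cite{CDGR} or $k$ proportional to $n$ \cite{CGR}. In all these Central Limit Theorems $p$ is fixed and the growth of $k$ is prescribed. They do not tell how large $n$ must be for a given $k$ and a given, very small, $p$.

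The main result of this paper, Theorem \ref{th:main}, answers this question in the idealized setting, under the assumption of \cite{BGT} and for every triple $(n,k,p)$. It gives matching upper and lower bounds for the distance to normality, and the exact leading term of the error when $p\le1/8$. For instance, if $k\le n/2$ and $p\le1/2$, the estimator is asymptotically normal if and only if $|\log p|=o(n)$. If moreover $k=o(n)$ and $p\le 1/8$, the error is equivalent to
\[
\frac{3|\log p|+2}{6\sqrt{2\pi n|\log p|}}.
\]
Theorem \ref{th:exp} gives the underlying Edgeworth expansion and the relative error in the tails. Theorem \ref{th:log} concerns confidence intervals on the logarithmic scale. We make no claim outside the idealized setting.

The proof does not use the functional equation of \cite{BLR,BGT}, which leads to a differential equation of order $k$. We instead view one iteration as $k$ successive deaths, and apply R\'enyi's representation of order statistics \cite{R}. This device is not new: it is the Poisson argument of \cite{GHM} when $k=1$, and it is used in nested sampling to estimate volumes when the number of points varies \cite{HHHL,FHS,YKH}. It expresses each value of the distribution function of $\ph$ through a sum of independent exponential variables, to which the classical methods of \cite[Chapter XVI]{F} apply. Our contribution is the analysis of this family of sums uniformly in $(n,k,p)$, and the sharp results that follow from it.

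Section \ref{sect:AMS} describes the algorithm and states the results. They are proved in Section \ref{sect:proof}. In Section \ref{sect:num} we evaluate the leading error term on an example.

\section{Adaptive Multilevel Splitting Algorithms}\label{sect:AMS}

\subsection{Setting}

We are given a positive random variable $X$ and a threshold $a$ such that $p=\PP(X>a)\in(0,1)$. We put $\ell=-\log p$. Our only hypothesis is that of \cite{BGT}.

\begin{assumption}\label{ass}
The distribution function $F$ of $X$ is continuous.
\end{assumption}

The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The positive constants $c$ and $C$ may change from line to line. These constants, and those implied by $O(\cdot)$, are \emph{universal}: they depend on none of $n$, $k$, $p$, $F$.

\subsection{Algorithm}

Let $n\ge2$ and $1\le k\le n-1$. The order statistics of a sample $X^j=(X^j_1,\dots,X^j_n)$ are written $X^j_{(1)}<\dots<X^j_{(n)}$.

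\begin{algo}[Adaptive Multilevel Splitting]~

\noindent\textbf{Initialization:} Let $X^0$ consist of $n$ independent copies of $X$. Put $Z^0=0$, $Z^1=X^0_{(k)}$ and $j=1$.

\noindent\textbf{Iterations:} While $Z^j<a$, obtain $X^j$ from $X^{j-1}$ by replacing its $k$ smallest entries with independent draws from $\mathcal L(X\,|\,X>Z^j)$. Put $Z^{j+1}=X^j_{(k)}$, and increase $j$ by one.

\noindent\textbf{End of the algorithm:} With $J$ such that $Z^J<a\le Z^{J+1}$, return
\[
\ph=\Bigl(1-\frac kn\Bigr)^{J}\,\frac1n\,{\rm Card}\{i:\ X^J_i\ge a\}.
\]
\end{algo}

Define the $k$-periodic sequence $(u_i)_{i\geq1}$ by $u_{jk+r}=1/(n-r+1)$ for $j\ge0$ and $1\le r\le k$. For $m\ge0$, let
\begin{equation}\label{eq:q}
q_m=\prod_{i=1}^m(1-u_i),\qquad \mu_m=\sum_{i=1}^m u_i,\qquad v_m=\sum_{i=1}^m u_i^2 .
\end{equation}
Then $q_{jk+r}=(1-k/n)^j(1-r/n)$ for $0\le r\le k$. Hence $\ph=q_N$ for a unique integer $N\ge 0$, which is the total number of sampled values that lie below $a$.

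\subsection{The Central Limit Theorem}

Let $\theta=1-k/n$, and write $p=\theta^{j_0}\rho$ with $j_0$ an integer and $\theta<\rho\le1$. We define $\sigma>0$, $\beta$ and $\eps$ by
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{j_0(\theta^{-1}-1)+\rho^{-1}-1}{n},\qquad
\beta=\frac{j_0(\theta^{-2}-1)+\rho^{-2}-1}{n^2\sigma^3},\qquad
\eps=\sigma+\frac1{n\sigma}.
\end{equation}
For fixed $\theta$ and $p$, the number $n\sigma^2$ is the relative asymptotic variance found in \cite{CG07,CDFG}. Let
\[
W=\frac{\ph-p}{p\sigma},\qquad
\Delta=\sup_{x\in\R}\bigl|\PP(W\le x)-\Phi(x)\bigr|,\qquad
\Delta^*=\inf_{b\in\R,\ s>0}\ \sup_{x\in\R}\Bigl|\PP\Bigl(\frac{\ph-b}{s}\le x\Bigr)-\Phi(x)\Bigr|.
\]

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, for all $1\le k<n$ and all $p\in(0,1)$,
\begin{equation}\label{eq:twosided}
c\min(1,\eps)\le\Delta^*\le\Delta\le C\eps .
\end{equation}
If moreover $p\le1/8$, then
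\begin{equation}\label{eq:exact}
\Bigl|\Delta-\frac{3\sigma+\beta}{6\sqrt{2\pi}}\Bigr|\le C\sigma^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item Along any sequence of triples $(n,k,p)$, we have $W\to\mathcal N(0,1)$ if and only if
\[
\sigma\to0\qquad\text{and}\qquad n(1-p)\to+\infty .
\]
If this condition fails, no affine normalization of $\ph$ converges to $\mathcal N(0,1)$.
\item If $p\in(0,1)$ is fixed and $k=o(n)$, then the convergence \eqref{eq:BGT} holds, and
\[
\sqrt n\,\Delta\to\frac{3+|3\ell-1|}{6\sqrt{2\pi\ell}} .
\]
\end{enumerate}
\end{corollary}

The quantities \eqref{eq:sigma} are integrals of one periodic function. Put $L=-\log\theta$ and, for $h\ge0$,
\begin{equation}\label{eq:delta}
\delta(h)=\frac1n\,e^{h-L\lfloor h/L\rfloor},\qquad V(h)=\int_0^h\delta,\qquad K(h)=2\int_0^h\delta^2 .
\end{equation}
Then $\sigma^2=V(\ell)$ and $\beta\sigma^3=K(\ell)$. Since $\delta$ increases on each period, $\sigma^2$ is at most
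\[
\min\Bigl\{\frac{1-p}{np},\ \frac{k\,\ell}{n(n-k)L}\Bigr\},
\]
and it is at least half of this number. In particular $\sigma^2$ is of order $\ell/n$ when $k\le n/2$.

\begin{remark}
Formula \eqref{eq:exact} allows one to compare the values of $k$. We have $\sigma^2\ge\ell/n$, and $\beta\ge2\sigma/\ell$ by the Cauchy--Schwarz inequality. Therefore $3\sigma+\beta\ge(3\ell+2)/\sqrt{n\ell}$. The two sides are equivalent when $k/n\to0$, because then $n\delta\to1$ uniformly. So for $p\le1/8$, every choice $k=o(n)$ minimizes the leading term of the error.
\end{remark}

Theorem \ref{th:main} is deduced from the following expansions. Let
\[
A=\frac\sigma2+\frac\beta6,\qquad B(x)=\frac1{2\sigma}\int_0^1\delta(\ell-t\sigma x)\,dt,
\]
and let $D(x)\ge 0$ be the distance from $x$ to the largest atom of $W$ in $(-\infty,x]$. The atoms of $W$ are the numbers $(q_m-p)/(p\sigma)$. For a random variable $Y$, we write $Q_Y(x)=\PP(Y>x)$ if $x\ge0$, and $Q_Y(x)=\PP(Y\le x)$ if $x<0$.

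\begin{theorem}\label{th:exp}
There is a universal $c_0>0$ such that, whenever $\eps(1+|x|)\le c_0$,
\begin{align}
\PP(W\le x)&=\Phi(x)+\varphi(x)\bigl(A(1-x^2)+B(x)x^2-D(x)\bigr)+O(\eps^2),\label{eq:edge}\\
\log\frac{Q_W(x)}{\Phi(-|x|)}&=\bigl(A-B(x)\bigr)x^3+O\bigl(\eps(1+x^2)+\eps^2x^4\bigr).\label{eq:cramer}
\end{align}
In this range $A$, $B(x)$ and $D(x)$ are well defined and are $O(\eps)$.
\end{theorem}

Thus, when $\eps\to0$, both tails of $W$ are equivalent to the Gaussian ones for $|x|=o(\eps^{-1/3})$. For $p\le1/8$ this range cannot be enlarged, since \eqref{eq:BD} and \eqref{eq:fourfifths} below give $A-B(x)\ge\eps/15-O(\eps^2|x|)$.

When $\sigma$ is not small, $\ph$ is far from every Gaussian law. One can still work on the logarithmic scale, as is customary in nested sampling \cite{Sk,FHH}. Let $R=(\ell-\mu_N)/\sqrt{v_N}$, with $R=+\infty$ if $N=0$.

\begin{theorem}\label{th:log}
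For all $1\le k<n$ and all $p\in(0,1)$,
\begin{equation}\label{eq:stud}
c\beta-C\beta^2\le\sup_{x\in\R}\bigl|\PP(R\le x)-\Phi(x)\bigr|\le C\beta,
\qquad
\beta\le\min\Bigl\{\frac2{\sqrt{(n-k)(1-p)}},\ \frac2{(n-k)\sigma}\Bigr\}.
\end{equation}
Moreover, if $\beta\to0$ and $\sigma\to s\in(0,+\infty)$, then $\log(\ph/p)\to\mathcal N(-s^2/2,s^2)$.
\end{theorem}

Consequently the interval $\bigl[e^{-\mu_N-z\sqrt{v_N}},\,e^{-\mu_N+z\sqrt{v_N}}\bigr]$, which is computed from a single run, contains $p$ with probability $2\Phi(z)-1+O(\beta)$. The error is $O((n-k)^{-1/2})$ uniformly in $p\le1/2$. It also tends to $0$ when $p\to0$ with $n$ and $k$ fixed. The last assertion of the theorem extends \cite[Proposition 3.4]{B}, where $k=1$.

\section{Proof of the Central Limit Theorem}\label{sect:proof}

We first express the law of $\ph$ through sums of exponential variables. We then expand the cumulants of these sums, which gives Theorem \ref{th:exp}. Theorem \ref{th:main} follows, with a separate argument for the lower bound. Theorem \ref{th:log} is proved last.

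\subsection{Reduction to the exponential case}

By \cite[Section 3.2, Corollary 3.4]{BLR}, under Assumption \ref{ass} the law of $\ph$ does not change if $X$ is replaced with an exponential variable of mean $1$ and $a$ with $\ell$. Since $N$, $W$ and $R$ are functions of $\ph$, we make this replacement from now on.

\begin{lemma}[Exact law]\label{lem:law}
Let $(E_i)$ be independent exponential variables of mean $1$, and let $T_m=\sum_{i\le m}u_iE_i$. Then
\[
\PP(\ph\le q_m)=\PP(N\ge m)=\PP(T_m\le\ell)\qquad\text{for all }m\ge0 .
\]
\end{lemma}

\begin{proof}
Run the iterations without stopping. Put $T_0=0$ and $T_{jk+r}=X^j_{(r)}$ for $1\le r\le k$, so that $Z^j=T_{jk}$. Suppose that, given $T_1,\dots,T_{jk}$, the set $\{X^j_i-Z^j\}_{i\le n}$ is a sample of $n$ independent standard exponential variables. This is true for $j=0$. By the lack of memory of the exponential law \cite{R}, the first $k$ spacings of this sample are independent and exponential, with means $u_1,\dots,u_k$. Independently of them, the excesses of the $n-k$ other points over $Z^{j+1}$ form a standard exponential sample. The resampling adds $k$ independent standard exponential excesses, so the property holds for $j+1$. By induction, $(T_m)$ has the law given in the statement.

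If $T_m<\ell\le T_{m+1}$ with $m=jk+r$ and $0\le r<k$, then $J=j$ and exactly $r$ entries of $X^j$ lie below $\ell$. Thus $N=m$.
\end{proof}

For $m\ge1$, the first three cumulants of $T_m$ are $\mu_m$, $v_m$ and $\kappa_m=2\sum_{i\le m}u_i^3$. We set
\[
h_m=-\log q_m,\quad \bar u_m=\max_{i\le m}u_i,\quad
Y_m=\frac{T_m-\mu_m}{\sqrt{v_m}},\quad z_m=\frac{\ell-\mu_m}{\sqrt{v_m}},\quad
\omega_m=\frac{\bar u_m}{\sqrt{v_m}},\quad\gamma_m=\frac{\kappa_m}{v_m^{3/2}},
\]
and $h_0=0$. Lemma \ref{lem:law} reads
\begin{equation}\label{eq:law}
\PP(\ph\le q_m)=\PP(Y_m\le z_m).
\end{equation}
Finally, let $\bar\delta(h)=\sup_{[0,h]}\delta=n^{-1}e^{\min(h,L)}$ and $\delta_*=\bar\delta(\ell)$. Notice that $1/n\le\delta\le\bar\delta\le1/(n-k)\le1$ and $u_i\le1/2$.

\subsection{Proof of Theorem \ref{th:exp}}

The key step is the following description of the right-hand side of \eqref{eq:law}.

\begin{proposition}\label{prop}
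There is $c>0$ such that, if $\eps(1+|x|)\le c$, then $\ell-\sigma x>0$ and there is a unique $m\ge1$ with $q_m\le p(1+\sigma x)<q_{m-1}$. For this $m$,
\begin{gather}
z_m=x+\frac\sigma2(1-x^2)+B(x)x^2-D(x)+O\bigl(\eps^2(1+|x|^3)\bigr),\label{eq:z}\\
\gamma_m=\beta+O\bigl(\eps^2(1+|x|)\bigr),\qquad \omega_m=O(\eps),\qquad \bar u_m=O(\eps\sigma).\label{eq:gamma}
\end{gather}
Moreover,
\begin{equation}\label{eq:BD}
\max\bigl(2B(x),D(x)\bigr)\le\frac{\delta_*}{\sigma}+O(\eps^2|x|)=O(\eps).
\end{equation}
\end{proposition}

It relies on three lemmas.

\begin{lemma}[The function $\delta$]\label{lem:delta}
We have
\begin{enumerate}
\item[(a)] $\sigma^2\ge(1-p)\delta_*$ and $\beta\sigma^3\ge(1-p^2)\delta_*^2$;
\item[(b)] $\beta\sigma/2\le\delta_*\le2\beta\sigma$, $\ \delta_*\le\eps\sigma$, $\ 2/(n\sigma)\le\beta\le2\eps$, $\ \eps/3\le A\le\eps$, and $\sigma/\beta\le2\ell$;
\item[(c)] $\bar\delta(\ell+\sigma y)\le\delta_*e^{2\beta y}$ for all $y\ge0$.
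\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\min(\ell,L)$. We have $\delta(h)=\delta_*e^{h-b}$ on $[0,b)$, and $\delta(h)\ge1/n\ge\delta_*e^{-h}$ for $h\ge b$. Hence, for $i=1,2$,
\[
i\int_0^\ell\delta^i\ge\delta_*^i\bigl((1-e^{-ib})+(e^{-ib}-e^{-i\ell})\bigr)=\delta_*^i(1-p^i),
\]
which is (a).

Since $1/n\le\delta\le\delta_*$ on $[0,\ell]$, we have $2\sigma^2/n\le\beta\sigma^3\le2\delta_*\sigma^2$ and $\sigma^2\le\ell\delta_*$. Next, $V(b)=\delta_*-1/n$, so $\delta_*\le\sigma^2+1/n=\eps\sigma$. Also $K(b)=\delta_*^2-1/n^2\ge\delta_*V(b)$. If $\ell<L$, this says $K(\ell)\ge\delta_*V(\ell)$. If $\ell\ge L$, then $j_0=\lfloor\ell/L\rfloor\ge1$ and
\[
K(\ell)\ge j_0K(L)\ge j_0\delta_*V(L)\ge\delta_*V(\ell)/2 .
\]
In both cases $\delta_*\le2\beta\sigma$. These inequalities imply all of (b).

If $\ell\ge L$, then $\bar\delta\le\delta_*$ everywhere. Otherwise $\bar\delta(\ell+\sigma y)\le\delta_*e^{\sigma y}$, and $\sigma^2\le\delta_*\le2\beta\sigma$ gives $\sigma\le2\beta$. This proves (c).
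\end{proof}

\begin{lemma}[Cumulants]\label{lem:cum}
For every $m\ge1$:
\begin{enumerate}
\item[(a)] $u_m=\delta(h_{m-1})\le\delta\le2u_m$ on $[h_{m-1},h_m)$, $\ u_m\le h_m-h_{m-1}\le2u_m$, and $\bar u_m\le\bar\delta(\mu_m)$;
\item[(b)] $v_m\le V(h_m)\le2v_m$, $\ \kappa_m\le K(h_m)\le3\kappa_m$, and $0\le h_m-\mu_m\le V(h_m)/2$;
\item[(c)] $\mu_m=h_m-\frac12V(h_m)+O(\bar u_mv_m)$, $\ v_m=V(h_m)+O(\bar u_mv_m)$, and $\kappa_m=K(h_m)+O(\bar u_m^2v_m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h_{jk+r}=jL+\log(n/(n-r))$ for $0\le r\le k$, we have $\delta(h)=u_ie^{h-h_{i-1}}$ on $[h_{i-1},h_i)$. With $u=u_i\le1/2$, the increments of $h$, $V$ and $K$ over this interval are therefore
\[
-\log(1-u),\qquad\frac{u^2}{1-u},\qquad\frac{u^3(2-u)}{(1-u)^2}.
\]
We compare them with $u$, $u^2$ and $2u^3$, and sum over $i\le m$. For the first one we use
\[
0\le-\log(1-u)-u\le\frac{u^2}{2(1-u)},\qquad -\log(1-u)-u=\frac{u^2}{2(1-u)}+O(u^3).
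\]
This proves every assertion except the bound on $\bar u_m$. For $i\le m$ we have $u_i\le e^L/n$, and
$\mu_m\ge\sum_{r=1/u_i}^n1/r\ge\log(nu_i)$. Thus $u_i\le\bar\delta(\mu_m)$.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $\beta(1+|y|)\le1/4$ and $h=\ell-\sigma y$. Then $h>0$, and the integer $m$ such that $h_{m-1}<h\le h_m$ satisfies
\begin{gather*}
\bar u_m=O(\beta\sigma),\qquad h_m-h=O(\beta\sigma),\qquad V(h)=\sigma^2\bigl(1+O(\beta|y|)\bigr),\\
\mu_m=h_m-\tfrac12V(h)+O(\beta\eps\sigma^2),\qquad v_m=V(h)+O(\beta\eps\sigma^2),\qquad
\kappa_m=\beta\sigma^3+O\bigl(\beta^2\sigma^3(1+\sigma+|y|)\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:delta}, $\sigma|y|\le\ell/2$ and $\bar\delta(\ell+\sigma|y|)\le4\beta\sigma$. By Lemma \ref{lem:cum}(a), $\bar u_m\le\bar\delta(h)\le4\beta\sigma$, $h_m-h\le8\beta\sigma$, and $\delta\le8\beta\sigma$ on $[0,\max(\ell,h_m))$. This gives the estimate of $V(h)$, and also
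\[
V(h_m)=V(h)+O(\beta^2\sigma^2),\qquad K(h_m)=\beta\sigma^3+O\bigl(\beta^2\sigma^3(1+|y|)\bigr).
\]
In particular $v_m\le V(h_m)=O(\sigma^2)$. We conclude with Lemma \ref{lem:cum}(c), since $\sigma+\beta\le3\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $y=\sigma^{-1}\log(1+\sigma x)=x-\sigma x^2/2+O(\eps^2|x|^3)$. For $c$ small we have $|y|\le2|x|$, and Lemma \ref{lem:loc} applies to both $x$ and $y$. Put $h=\ell-\sigma y$. Then $e^{-h}=p(1+\sigma x)$, so $m$ is the integer with $h_{m-1}<h\le h_m$. Moreover
\begin{equation}\label{eq:D}
D(x)=\frac{1+\sigma x}{\sigma}\bigl(1-e^{-(h_m-h)}\bigr)=\frac{h_m-h}{\sigma}+O\bigl(\eps^2(1+|x|)\bigr).
\end{equation}
We have $1-e^{-(h_m-h)}\le u_m\le\bar\delta(\ell+2\sigma|x|)$ and $2\sigma B(x)\le\bar\delta(\ell+\sigma|x|)$. So \eqref{eq:BD} follows from Lemma \ref{lem:delta}(b) and (c).

By definition, $V(\ell-\sigma x)=\sigma^2(1-2xB(x))$. Since $h-(\ell-\sigma x)=O(\sigma^2x^2)$, and $\delta=O(\eps^2)$ between these two points, Lemma \ref{lem:loc} gives
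\[
v_m/\sigma^2=1-2xB(x)+O\bigl(\eps^2(1+x^2)\bigr).
\]
For $c$ small this implies $\sigma/\sqrt{v_m}=1+xB(x)+O(\eps^2(1+x^2))$, and \eqref{eq:gamma} follows. Finally, by Lemma \ref{lem:loc} and \eqref{eq:D},
\[
\frac{\ell-\mu_m}{\sigma}=y-\frac{h_m-h}{\sigma}+\frac{V(h)}{2\sigma}+O(\eps^3)
=x+\frac\sigma2(1-x^2)-D(x)+O\bigl(\eps^2(1+|x|^3)\bigr).
\]
Multiplying by $\sigma/\sqrt{v_m}$ and using $\eps(1+|x|)\le c$, we obtain \eqref{eq:z}.
\end{proof}

The last ingredient is an expansion for the law of $Y_m$. The methods are classical \cite[Chapter XVI]{F}. We give the proof because the constants must not depend on the weights.

\begin{lemma}[Sums of exponential variables]\label{lem:sum}
Let $Y=\sum_jw_j(E_j-1)$ be a finite sum with $w_j>0$ and $\sum_jw_j^2=1$. Put $\omega=\max_jw_j$ and $\gamma=2\sum_jw_j^3\le2\omega$. Then:
\begin{enumerate}
\item[(a)] the density of $Y$ is at most $\sqrt2$;
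\item[(b)] $\PP(Y\le z)=\Phi(z)+\frac\gamma6(1-z^2)\varphi(z)+O(\omega^2)$ for all $z\in\R$;
\item[(c)] $\log\bigl(Q_Y(z)/\Phi(-|z|)\bigr)=\frac\gamma6z^3+O\bigl(\omega(1+z^2)+\omega^2z^4\bigr)$ if $\omega(1+|z|)\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the characteristic function of $Y$. By concavity of the logarithm, for any $w\ge\omega$,
\begin{equation}\label{eq:psi}
|\psi(t)|=\prod_j(1+w_j^2t^2)^{-1/2}\le(1+w^2t^2)^{-1/(2w^2)} .
\end{equation}

(a) If $\omega^2\ge1/2$, one summand has a density bounded by $\sqrt2$. Otherwise apply Fourier inversion and \eqref{eq:psi} with $w^2=1/2$.

(b) We may assume $\omega\le1/2$. By Fourier inversion, the remainder is at most $\frac1{2\pi}\int|\psi(t)-\psi_0(t)|\,|t|^{-1}dt$, where $\psi_0(t)=e^{-t^2/2}(1+\gamma(it)^3/6)$. For $|t|\le1/(2\omega)$, the function
\[
\zeta(t)=\log\psi(t)+\frac{t^2}2=\sum_{r\ge3}\frac{(it)^r}{r}\sum_jw_j^r
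\]
satisfies $|\zeta|\le\frac23\omega|t|^3\le t^2/3$ and $\zeta=\gamma(it)^3/6+O(\omega^2t^4)$. Hence $|\psi-\psi_0|\le C\omega^2(t^4+t^6)e^{-t^2/6}$ there. For $|t|>1/(2\omega)$, \eqref{eq:psi} gives $|\psi(t)|\le(5/4)^{1-1/(2\omega^2)}(1+\omega^2t^2)^{-1}$. So on this region both $\psi$ and $\psi_0$ contribute $O(\omega^2)$.

(c) For $|s|\le1/(2\omega)$, the function $\Psi(s)=\log\EE e^{sY}$ satisfies
\[
\Psi(s)=\frac{s^2}2+\frac{\gamma s^3}6+O(\omega^2s^4),\qquad\Psi'(s)=s+O(\omega s^2),\qquad\Psi''(s)=1+O(\omega|s|).
\]
For $c$ small, the equation $\Psi'(s)=z$ thus has a solution $s=z+O(\omega z^2)$, of the same sign as $z$, and
\[
\Psi(s)-sz=-\frac{z^2}2+\frac{\gamma z^3}6+O(\omega^2z^4).
\]
Let $\tau^2=\Psi''(s)$ and $\tilde Y=(Y-z)/\tau$. Under the probability with density $e^{sY-\Psi(s)}$, the $E_j$ are independent and exponential with means $1/(1-sw_j)$. So $\tilde Y$ is a sum of the same type as $Y$, with weights $O(\omega)$. By (b), its distribution function is $\Phi+O(\omega)$. The function $t\mapsto e^{-|s|\tau t}\ind_{t>0}$ has total variation at most $2$, and therefore
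\[
Q_Y(z)=e^{\Psi(s)-sz}\bigl(M(|s|\tau)+O(\omega)\bigr),\qquad M(r):=\int_0^\infty e^{-rt}\varphi(t)\,dt=e^{r^2/2}\Phi(-r).
\]
On $[0,\infty)$ we have $M(r)\ge c/(1+r)$. Moreover $\log M$ is convex and decreasing, with slope $-\sqrt{2/\pi}$ at $0$, hence $1$-Lipschitz. Since $|s|\tau=|z|+O(\omega z^2)$, the last factor equals $M(|z|)\exp O(\omega(1+z^2))$. This gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
The last assertion follows from Lemma \ref{lem:delta}(b) and Proposition \ref{prop}. Take $m$ as in that proposition, so that $\PP(W\le x)=\PP(Y_m\le z_m)$ by \eqref{eq:law}. Let $\xi=z_m-x=O(\eps(1+x^2))$. For $c_0$ small, $|\xi|\le(1+|x|)/4$. Hence $\varphi(t)\le Ce^{-cx^2}$ for all $t$ between $x$ and $z_m$, and this factor absorbs the powers of $x$ in the remainders. By Lemma \ref{lem:sum}(b), Taylor's formula and \eqref{eq:gamma},
\[
\PP(W\le x)=\Phi(x)+\varphi(x)\Bigl(\xi+\frac\beta6(1-x^2)\Bigr)+O(\eps^2).
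\]
Inserting \eqref{eq:z} gives \eqref{eq:edge}.

For $|x|\le1$, \eqref{eq:cramer} follows from \eqref{eq:edge}. For $|x|\ge1$ we have $z_m/x\in[1/2,3/2]$, so $Q_W(x)=Q_{Y_m}(z_m)$. Lemma \ref{lem:sum}(c) and \eqref{eq:gamma} give
\[
\log\frac{Q_W(x)}{\Phi(-|z_m|)}=\frac\beta6x^3+O(\eps x^2+\eps^2x^4).
\]
Since $\log M$ is Lipschitz, \eqref{eq:z} gives
\[
\log\frac{\Phi(-|z_m|)}{\Phi(-|x|)}=-x\xi+O(\xi^2+|\xi|)=\Bigl(\frac\sigma2-B(x)\Bigr)x^3+O(\eps x^2+\eps^2x^4).
\]
The sum of these two identities is \eqref{eq:cramer}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Upper bound.} Let $H(x)=A(1-x^2)+B(x)x^2-D(x)$. Suppose that $\eps\le c_0/2$, and put $x_0=c_0/(2\eps)$. Then \eqref{eq:edge} holds on $[-x_0,x_0]$. It shows that $Q_W(\pm x_0)=O(\eps^2)$, and also $\Phi(-x_0)=O(\eps^2)$. By monotonicity of distribution functions,
\begin{equation}\label{eq:DeltaH}
\Delta=\sup_{|x|\le x_0}\varphi(x)|H(x)|+O(\eps^2).
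\end{equation}
Since $H(x)=O(\eps(1+x^2))$, we get $\Delta\le C\eps$. This bound is trivial for $\eps>c_0/2$.

\paragraph{Leading term.} Let $p\le1/8$. Then $n\sigma^2\ge\ell\ge1$, so $\eps\le2\sigma$. We may again assume $\eps\le c_0/2$, since otherwise \eqref{eq:exact} follows from $\Delta\le1$ and $A\le\eps$. By Lemma \ref{lem:delta}(a), the number $t=\sigma^2/\delta_*$ satisfies $t\ge1-p\ge7/8$, and
\begin{equation}\label{eq:fourfifths}
\frac{2\sigma A}{\delta_*}=t+\frac{\beta\sigma^3}{3t\delta_*^2}\ge t+\frac{1-p^2}{3t}\ge(1-p)+\frac{1+p}3\ge\frac54 .
\end{equation}
The second inequality holds because $t+(1-p^2)/(3t)$ increases for $t\ge1/\sqrt3$. By \eqref{eq:BD}, up to errors $O(\eps^2|x|)$, we therefore have $0\le B(x)\le4A/5$ and $0\le D(x)\le8A/5$. It follows that
\[
-A\Bigl(\frac35+x^2\Bigr)-O(\eps^2|x|)\le H(x)\le A+O(\eps^2|x|^3).
\]
The maximum of $(\frac35+x^2)e^{-x^2/2}$ is $2e^{-7/10}<1$. Hence $\varphi|H|\le A\varphi(0)+O(\eps^2)$ on $[-x_0,x_0]$. Conversely, $x_1=-D(0)=O(\eps)$ is an atom of $W$, so $D(x_1)=0$ and $\varphi(x_1)H(x_1)=A\varphi(0)+O(\eps^2)$. By \eqref{eq:DeltaH}, $\Delta=A/\sqrt{2\pi}+O(\eps^2)$, which is \eqref{eq:exact}.

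\paragraph{Lower bound.} Suppose that the first inequality in \eqref{eq:twosided} holds for no $c>0$. Then there are a sequence of triples $(n,k,p)$ and Gaussian laws $\mathcal N(b,s^2)$ whose Kolmogorov distance $d$ to the law of $\ph$ satisfies $d/\min(1,\eps)\to0$. All limits below are taken along this sequence.

\emph{Step 1: $\eps\to0$.} Every atom of $\ph$ has mass at most $2d\to0$. In particular $\PP(\ph=1)=e^{-n\ell}\to0$, so $n\sigma\ge\sqrt{n\ell}\to+\infty$. For the same reason we can choose $1\le m<m'$ with $\PP(\ph\le q_m)\to3/4$ and $\PP(\ph\le q_{m'})\to1/4$. Then $(q_m-b)/s$ and $(q_{m'}-b)/s$ are bounded. As $\ph>0$, we have $\Phi(-b/s)\le d$, so $b/s\to+\infty$. Thus $q_m/q_{m'}\to1$, that is, $h_{m'}-h_m\to0$.

The variable $T_{m'}-T_m$ is independent of $T_m$, and its mean is at most $h_{m'}-h_m$. By Lemmas \ref{lem:law} and \ref{lem:sum}(a),
\[
\frac12+o(1)=\PP(T_m\le\ell<T_{m'})\le\sqrt{2/v_m}\;(h_{m'}-h_m).
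\]
Hence $v_m\to0$. Since $\PP(T_m\le\ell)\to3/4$, Chebyshev's inequality forces $\mu_m-\ell\to0$. By Lemma \ref{lem:cum}(b), $V(h_m)\to0$ and $h_m-\ell\to0$. Since $\delta\le1$, we get $\sigma^2\le V(h_m)+|h_m-\ell|\to0$. So $\eps\to0$, and $d=o(\eps)$.

\emph{Step 2: contradiction.} Let $G(x)=\Phi(\alpha x+\alpha')$ be the Gaussian distribution function at distance $d$ from that of $W$. By the upper bound, $G-\Phi=O(\eps)$. Taking $x=0$ and $x=1$ gives $\alpha'=O(\eps)$ and $\alpha=1+O(\eps)$. So on $[-3,3]$ we have $G'\ge c$ and $G=\Phi+\varphi g+O(\eps^2)$, where $g(x)=(\alpha-1)x+\alpha'$. Comparing with \eqref{eq:edge},
\begin{equation}\label{eq:affine}
H(x)=g(x)+o(\eps)\qquad\text{for }x\in\{-1,0,1\}.
\end{equation}

For $|x|\le2$, take $m$ as in Proposition \ref{prop}. The two consecutive atoms of $W$ around $x$ are at distance $u_mq_{m-1}/(p\sigma)$ from each other. This distance lies between $u_m/(2\sigma)$ and $4u_m/\sigma=O(\eps)$. The distribution function of $W$ is constant between the two atoms, so $G$ increases by at most $2d$ there. Hence $u_m=O(\sigma d)$ and $D(x)=O(d)$.

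As $x$ runs through $[-2,2]$, the point $h=\ell-\log(1+\sigma x)$ covers $[\ell-\sigma,\ell+\sigma]$. By Lemma \ref{lem:cum}(a), $\delta=O(\sigma d)$ almost everywhere on this interval, so $B(\pm1)=O(d)$. Therefore $H(\pm1)=o(\eps)$ and $H(0)=A+o(\eps)$. Since $2g(0)=g(1)+g(-1)$, \eqref{eq:affine} gives $A=o(\eps)$. This contradicts $A\ge\eps/3$, and Theorem \ref{th:main} is proved.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
Convergence in law to $\mathcal N(0,1)$ is equivalent to convergence in Kolmogorov distance. By \eqref{eq:twosided}, it thus holds for $W$, or for some affine normalization, if and only if $\sigma\to0$ and $n\sigma\to+\infty$. We have $n(1-p)\le(n\sigma)^2\le n(1-p)/p$. So the conditions $n\sigma\to+\infty$ and $n(1-p)\to+\infty$ are equivalent for $p\ge1/2$. For $p\le1/2$, both follow from $\sigma\to0$, because $\sigma^2\ge1/(2n)$. This proves the first part.

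Now fix $p$, let $k=o(n)$, and put $b=1/(2\sqrt{n\ell})$. Then $n\delta\to1$ and $nu_i\to1$ uniformly. Hence $n\sigma^2\to\ell$, which gives \eqref{eq:BGT}, and $A\sim(3\ell+2)b/3$. Locally uniformly in $x$, we have $B(x)\sim b$, and the gaps between the atoms of $W$ are equivalent to $2b$. Thus
\[
H(x)=(A-b)(1-x^2)+\bigl(b-D(x)\bigr)+o(b),
\]
where $b-D(x)$ decreases from $b$ to $-b+o(b)$ on each gap. Both $\varphi(x)$ and $|1-x^2|\varphi(x)$ are maximal at $0$. The bound $H(x)=O(\eps(1+x^2))$ controls large $|x|$. So \eqref{eq:DeltaH} gives $\Delta\sim(|A-b|+b)/\sqrt{2\pi}$, which is the stated limit.
\end{proof}

\subsection{Proof of Theorem \ref{th:log}}

The bounds on $\beta$ follow from $\beta\le2\delta_*/\sigma$, $\sigma^2\ge(1-p)\delta_*$ and $\delta_*\le1/(n-k)$. The other inequalities in \eqref{eq:stud} are trivial unless $\beta$ is smaller than a universal constant, which we now assume. We have $R=z_N$. The sequence $(z_m)$ need not be monotone, so we restrict it to
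\[
I=\{m:\ |\mu_m-\ell|\le\sigma/(16\beta)\}.
\]

By Lemma \ref{lem:delta}(b), $0\notin I$ and $u_1=1/n\le2\beta\sigma$. If $m\ge1$ and $\mu_m\le\ell+\sigma/(16\beta)$, then Lemmas \ref{lem:cum}(a) and \ref{lem:delta}(c) give $\bar u_m\le\bar\delta(\mu_m)\le4\beta\sigma$, and so $u_{m+1}\le2u_m\le8\beta\sigma$. For small $\beta$, the set $I$ is therefore a nonempty range $\{m_-,\dots,m_+\}$, and both $\ell-\mu_{m_-}$ and $\mu_{m_+}-\ell$ are at least $\sigma/(32\beta)$.

Let $m\in I$. Since $h_m\ge\mu_m\ge\ell-\sigma/(16\beta)$ and $\delta\le2\beta\sigma$ on $[0,\ell]$, we have $V(h_m)\ge\sigma^2/2$ and $K(h_m)\ge\beta\sigma^3/2$. Since $\delta\le1$, Lemma \ref{lem:cum}(b) gives $V(h_m)\le V(\mu_m)+V(h_m)/2$, whence $V(h_m)\le2V(\mu_m)\le\frac52\sigma^2$. Using Lemma \ref{lem:cum}(b) again,
\[
\frac{\sigma^2}4\le v_m\le\frac{5\sigma^2}2,\qquad\omega_m\le8\beta,\qquad c\beta\le\gamma_m\le16\beta,\qquad|z_m|\le\frac1{8\beta}.
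\]
Moreover $z_{m_-}\ge c/\beta$ and $z_{m_+}\le-c/\beta$. By Lemma \ref{lem:law} and Chebyshev's inequality, $\PP(N\notin I)=O(\beta^2)$.

If $m$ and $m+1$ belong to $I$, and $u=u_{m+1}\le4\beta\sigma$, then
\[
(z_m-z_{m+1})\sqrt{v_{m+1}}=u+z_m\bigl(\sqrt{v_{m+1}}-\sqrt{v_m}\bigr).
\]
The last term is at most $|z_m|u^2/(2\sqrt{v_m})\le u/2$ in absolute value. Thus $0<z_m-z_{m+1}\le12\beta$. For $m\in I$, the events $\{R\le z_m\}$ and $\{N\ge m\}$ therefore coincide on $\{N\in I\}$, and Lemma \ref{lem:sum}(b) gives
\[
\PP(R\le z_m)=\Phi(z_m)+\frac{\gamma_m}6(1-z_m^2)\varphi(z_m)+O(\beta^2).
\]
The points $(z_m)_{m\in I}$ form a grid of mesh at most $12\beta$ which spans $[-c/\beta,c/\beta]$. The upper bound in \eqref{eq:stud} follows by monotonicity. The lower bound follows by choosing $m$ with $|z_m|\le12\beta$.

Finally, let $\beta\to0$ and $\sigma\to s\in(0,+\infty)$. Then $\eps\le\sigma+\beta/2$ is bounded. Fix $y\in\R$ and take $m$ as in Lemma \ref{lem:loc}. That lemma gives $v_m\to s^2$, $\ell-\mu_m\to sy+s^2/2$ and $\omega_m\to0$. By \eqref{eq:law} and Lemma \ref{lem:sum}(b),
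\[
\PP\bigl(\log(\ph/p)\le\sigma y\bigr)=\PP(Y_m\le z_m)\to\Phi(y+s/2),
\]
which is the last assertion.\qed

\section{Numerical illustration}\label{sect:num}

We take $p=e^{-6}$, as in the experiments of \cite{BGT}. The table evaluates \eqref{eq:sigma} and the leading term in \eqref{eq:exact}; it does not come from a simulation.

\begin{center}
\begin{tabular}{l|cccccc}
limit of $k/n$ & $0$ & $0.1$ & $0.5$ & $0.9$ & $0.99$ & $1$\\
\hline
limit of $\sqrt n\,\sigma$ & $2.45$ & $2.52$ & $2.93$ & $4.59$ & $10.10$ & $20.06$\\
limit of $\sqrt n\,\beta$ & $0.82$ & $0.84$ & $1.01$ & $2.21$ & $9.72$ & $20.16$\\
limit of $\sqrt n\,\Delta$ & $0.54$ & $0.56$ & $0.65$ & $1.06$ & $2.66$ & $5.34$
\end{tabular}
\end{center}

For $n=10^4$ and $k\in\{1,10,100\}$ the leading term is close to $0.0054$ in all three cases. This is consistent with the observation in \cite{BGT} that the Gaussian fit is good for each of these values. Resampling half of the replicas at each iteration increases the error by about $20\%$. In the last column the leading term reduces to $(2-p)/(3\sqrt{2\pi np(1-p)})$, the classical value for a binomial proportion, that is, for direct Monte-Carlo simulation.

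\end{document}
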